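\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\F{\mathbb{F}_2}
\def\E{\mathbb{E}}
\def\D{\mathcal{D}}
\def\M{\mathcal{M}}
\def\T{\mathcal{T}}
\def\eps{\varepsilon}
\def\one{{\bf 1}}
\def\dev{{\rm dev}}
\def\endpf{\hspace*{\fill}$\Box$\bigskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\title{Sharp threshold for degree-$2$ moves in tests of main effect models
for $2^{p-q}$ fractional factorial designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact conditional tests of the main effect model for count data
from regular $2^{p-q}$ designs. Moves of degree $2$ form a Markov basis
when $q\le 2$, but in general they do not when $q\ge3$. We show that they
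nevertheless suffice for the test, even for exponentially small fractions.
For almost all designs with $q/p\to\rho<1/2$, they connect every fiber in
which each level of each factor receives a proportion at least $\rho+\eps$
of the total count $n$. The associated Markov chain has relaxation time
$O(n)$, and it mixes from any starting point in time polynomial in $n$ and
$p$. The threshold $\rho$ is sharp: just below it there are fibers on which
the chain needs exponential time. When $q=o(p)$, rapid mixing holds for
every design whose resolution is proportional to $p$. For half fractions,
we determine the exact worst-case spectral gap over all fibers.
\end{abstract}

\section{Introduction}
Since the work of Diaconis and Sturmfels (\cite{DS}), Markov bases have
been a standard tool for exact conditional tests of log-linear models. A
Markov basis yields a connected chain on every conditional sample space.
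Two difficulties limit its use. The basis may be too complicated to
compute, and connectivity does not tell us how long the chain must run.
See \cite{AHT} for the general theory.

Our starting point is the application of this method to designed
experiments, which began with \cite{AT}. Aoki (\cite{Aoki}) proved that
square-free degree-$2$ moves form a Markov basis for the main effect model
of the $2^{p-1}$ design of resolution $p$, and asked about smaller
fractions. Aoki, Hibi and Ohsugi (\cite{AHO}) obtained degree $2$ for
designs with two defining relations. A theorem of Micha{\l}ek and Ventura
on group-based models (\cite{MV}) bounds the degree for each fixed number
$q$ of relations. Degree $2$ can fail as soon as $q=3$, and none of these
results bounds a mixing time.

A test, however, involves only the fiber containing the data, and a few
simple moves may connect all fibers with suitable margins (see, e.g.,
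\cite{KRS}). In this paper we find the threshold on the margins above
which degree-$2$ moves connect the fiber and mix rapidly, for almost all
regular two-level designs. The threshold is $q/p$. In particular, for
nearly balanced data, the moves that serve for the half fraction continue
to serve until the run size falls to about $2^{p/2}$. There is no
condition on the total count, so the result covers sparse tables, in which
almost every run has count zero.

The closest work on mixing that we know is that of Caputo (\cite{Caputo})
on binary collision processes and that of Fu, Qin and Wang (\cite{FQW}) on
binary matrices with fixed row and column sums. Both reduce a spectral gap
to a problem with a bounded number of rows, and we use a weighted form of
this reduction. In our setting the bounded problem is still subject to
linearly many parity constraints. Our main new tool is a bound for the norm
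of a matrix restricted to a random linear subspace. It lets us transfer
spectral information from the full factorial design to the fraction.

Section \ref{sec:mcmc} describes the test and the chain. Section
\ref{sec:main} states and proves the results, and Section \ref{sec:disc}
discusses their scope.

\section{Markov chain Monte Carlo method based on degree-$2$ moves}
\label{sec:mcmc}
We code the two levels by $0$ and $1$, and identify a vector of $\F^p$ with
its support. After relabeling levels, a regular $2^{p-q}$ design is a
subspace $\D=\ker H\subset\F^p$, where $H$ is a $q\times p$ matrix of rank
$q$. The elements of $\D$ are the {\it runs}. The nonzero elements of
$\D^\perp$ are the {\it defining words}, and their minimum length is the
resolution.

Under the main effect model, the counts $y(x)$, $x\in\D$, are independent
Poisson variables with log-means $\beta_0+\sum_j\beta_jx_j$. The sufficient
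statistic is
\[
n=\sum_{x\in\D}y(x),\qquad c=\sum_{x\in\D}y(x)\,x\in\mathbb{Z}^p .
\]
The count vectors with a given value of $(n,c)$ form a {\it fiber}. To
carry out an exact test, we sample from the conditional distribution on the
fiber, which is proportional to $\prod_x 1/y(x)!$.

It is convenient to list the $n$ events one by one. Let $\Omega(n,c)$ be
the set of $n\times p$ zero-one matrices with column sums $c$, and let
$\Omega_\D(n,c)$ consist of those whose rows $x_1,\ldots,x_n$ belong to
$\D$. A count vector $y$ arises from $n!/\prod_xy(x)!$ matrices. Thus it
suffices to sample uniformly from $\Omega_\D(n,c)$.

For a pair $e=\{a,b\}$ of rows, let $d_e=d_{ab}$ be the Hamming distance
between $x_a$ and $x_b$. To {\it update} $e$, choose $z$ uniformly from the
subspace
\begin{equation}
\{z\in\D\ |\ z\subset x_a+x_b\}
\label{eq:z}
\end{equation}
and add it modulo $2$ to both rows. This subspace has at least $2^{d_e-q}$
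elements. If $z$ is $0$ or $x_a+x_b$, the count vector is unchanged.
Otherwise it changes by a square-free degree-$2$ move, and every such move
arises in this way. The {\it degree-$2$ chain} updates a uniformly chosen
pair at each step. A step needs only Gaussian elimination over $\F$, so it
costs $O(p^3)$ operations, and no list of moves is stored.

\begin{example}
The $2^{4-1}_{\rm IV}$ design consists of the vectors of even weight. An
update of the rows $0000$ and $1111$ produces each of the pairs
$\{0000,1111\}$, $\{0011,1100\}$, $\{0101,1010\}$, $\{0110,1001\}$ with
probability $1/4$.
\end{example}

The transition matrix $E_e$ of an update is the conditional expectation
given the rows outside $e$. It is therefore an orthogonal projection. Put
\[
L=\sum_e(I-E_e),
\]
so that the degree-$2$ chain has transition matrix $I-L/\binom n2$. Let
$\lambda(n,c)$ be the second smallest eigenvalue of $L$, counted with
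multiplicity. We set $\lambda(n,c)=n$ if there is only one state. The chain
is connected if and only if $\lambda(n,c)>0$. After $t$ steps from any
state, its total variation distance from the uniform distribution is at
most
\begin{equation}
2^{np/2}\exp\left(-t\lambda(n,c)\Big/\binom n2\right).
\label{eq:tv}
\end{equation}
Taking a test function of the first row shows that $\lambda(n,c)\le n$.

\section{Connectivity and mixing for the main effect models of $2^{p-q}$
fractional factorial designs}
\label{sec:main}

\subsection{Main result}
Our hypothesis concerns the vector $\alpha=c/n$ of marginal proportions.

\begin{definition}
A vector $\alpha\in[0,1]^p$ is {\it $\eps$-central} for $\D$ if
\begin{enumerate}
\item[(C1)] $\|\alpha-x\|_1\ge q+\eps p$ for every run $x$,
\item[(C2)] $\sum_{j\in u}\min(\alpha_j,1-\alpha_j)\ge\eps p$ for every
defining word $u$,
\item[(C3)] $\sum_j2\alpha_j(1-\alpha_j)\ge q+\eps p$.
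\end{enumerate}
\end{definition}

For a nonempty fiber, (C3) is redundant, since it is the average of (C1)
over the observed events. We let $q=q(p)$, and say that {\it almost all}
designs have a property if the proportion of $(p-q)$-dimensional subspaces
of $\F^p$ having it tends to $1$ as $p\to\infty$.

\begin{theorem}
\label{thm:main}
Fix $0<\eps<1$ and let $q\le p/2$. Almost all regular $2^{p-q}$ designs
have the following property. For every $n$, every nonempty fiber for which
$c/n$ is $\eps$-central is connected by square-free degree-$2$ moves, and
\[
\lambda(n,c)\ge10^{-6}\eps n .
\]
If $q=o(p)$, then every design has this property when $p$ is large.
\end{theorem}

By (\ref{eq:tv}), the chain then mixes in $O(n^2p/\eps)$ steps from any
starting point. The following special case is the easiest to apply.

\begin{corollary}
\label{cor}
Let $q/p\to\rho<1/2$ and fix $\eps>0$. For almost all designs, every
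nonempty fiber with $\rho+\eps\le c_j/n\le1-\rho-\eps$ for all $j$
satisfies $\lambda(n,c)\ge10^{-7}\eps n$.
\end{corollary}

\paragraph*{Proof.}
The expected number of defining words of length at most $p/10$ is at most
$2^{q-p}2^{0.47p}=o(1)$. When there is no such word and $p$ is large, $c/n$
is $(\eps/10)$-central.
\endpf

The threshold $\rho$ cannot be lowered, and for $\rho>1/2$ the method fails
even for typical data.

\begin{theorem}
\label{thm:sharp}
Let $q/p\to\rho\in(0,1)$.
\begin{enumerate}
\item Suppose that $\rho<1/2$ and $\eps>0$. For each sufficiently large
fixed $n$, there are $\theta>0$ and an integer $t$ with
$\rho-\eps<t/n<\rho$ such that, for almost all designs, the fiber with
$c=(t,\ldots,t)$ is nonempty and $\lambda(n,c)\le2^{-\theta p}$.
\item Suppose that $\rho>1/2$. There are $n_0$ and $\theta>0$ such that the
following holds for $n_0\le n\le2^{\theta p}$. Choose the design uniformly,
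and assign $n$ events independently and uniformly to its runs. With
probability tending to $1$, the observed count vector admits no degree-$2$
move, although its conditional probability in its fiber is $o(1)$.
\end{enumerate}
\end{theorem}

For the design studied in \cite{Aoki}, we can treat all fibers.

\begin{theorem}
\label{thm:half}
For the $2^{p-1}$ design of resolution $p\ge4$ and every $n\ge2$, the
minimum of $\lambda(n,c)$ over all nonempty fibers is $1$. That is, the
worst-case spectral gap of the degree-$2$ chain is exactly $1/\binom n2$.
\end{theorem}

Most of the proof of Theorem \ref{thm:main} concerns a bounded total count.

\begin{proposition}
\label{prop}
Fix $k\ge3$ and $0<\eps<1$, and let $q\le p/2$. The following holds for
almost all designs, and for all designs if $q=o(p)$ and $p$ is large.
Whenever $c\in\{0,\ldots,k\}^p$, $c\bmod2\in\D$ and $c/k$ is
$\eps$-central, the set $\Omega_\D(k,c)$ is nonempty and
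$\lambda(k,c)\ge10^{-5}\eps k$.
\end{proposition}

We prove this in the next two subsections, where $k$ and $\eps$ are fixed
and
\[
m=k-1,\qquad s=q+\eps p/2 .
\]
All estimates there are for large $p$ and are uniform in $c$.
{\it Exponentially small} means at most $2^{-\theta p}$ for a constant
$\theta>0$. A statement holds {\it overwhelmingly} if, for every constant
$A$, it fails for a proportion at most $2^{-Ap}$ of the designs when $p$ is
large, and fails for no design in the case $q=o(p)$. We may impose
$2^{O(p)}$ such statements at once.

In computing probabilities we let $H$ have independent uniform entries.
Conditioning on ${\rm rank}\,H=q$ gives a uniform design and at most
doubles any probability.

\subsection{Restriction of a matrix to a design}
Let $\M=\F^{m\times p}$, and let $\D^m\subset\M$ be the set of matrices
with rows in $\D$. A {\it slab of order $r$} is a set
$\{X\in\M\ |\ WX=Z\}$, where $W$ is an $r\times m$ matrix of rank $r$ and
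$Z\in\F^{r\times p}$. The slab of order $0$ is $\M$. A nonnegative function
on $\M$ is {\it spread} if its sum over every slab of order $r$ is at most
$2^{-sr}$, for $0\le r\le m$.

The next lemma is an analogue, for linear subspaces, of the bounds for
independently sampled submatrices in \cite{RV}. We write $\|B\|$ for the
operator norm and $|B|$ for the entrywise absolute value. We often use the
Schur test: $\|B\|^2$ is at most the largest row sum of $|B|$ times its
largest column sum.

\begin{lemma}
\label{lem:restrict}
Fix $0<\theta\le\eps/8$. Let $B$ be a real symmetric matrix indexed by $\M$
and not depending on $\D$. Suppose that $\|B\|\le2^{-\theta p}$ and that
each row of $2^{-\eps p/8}|B|$ is spread. Then, overwhelmingly, the
principal submatrix $B_\D$ indexed by $\D^m$ satisfies
$\|2^{qm}B_\D\|\le2^{-\theta p/2}$.
\end{lemma}

\paragraph*{Proof.}
For $q=o(p)$ this follows from $\|B_\D\|\le\|B\|$. In general, a submatrix
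of $B$ whose rows and columns are slabs of orders $r$ and $r'$ has norm at
most
\begin{equation}
2^{-\theta p}\,2^{-q(r+r')/2}.
\label{eq:block}
\end{equation}
For $r=r'=0$ this is the hypothesis. Otherwise it follows from the Schur
bound $2^{\eps p/8-s(r+r')/2}$.

Let $\Gamma$ be the diagonal matrix with entries $2^{qm}$ on $\D^m$ and $0$
elsewhere. Fix an integer $\ell\ge1$ and put $t=2\ell-1$. The matrix
$B(\Gamma B)^t$ is positive semidefinite, so
\begin{equation}
\|2^{qm}B_\D\|^{2\ell}\le{\rm tr}\,(\Gamma B)^{2\ell}
\le2^{qm}\,{\rm tr}\,B(\Gamma B)^t .
\label{eq:trace}
\end{equation}
For $X_1,\ldots,X_t\in\M$, consider the space of relations
\[
R=\Big\{v=(v_1,\ldots,v_t)\in(\F^m)^t\ \Big|\ \sum_iv_iX_i=0\Big\}.
\]
The $mt$ rows of these matrices have rank $mt-\dim R$. Hence
\[
\E\prod_{i=1}^t\Gamma(X_i,X_i)=2^{q\dim R}=\sum_{V\subset R}N_V ,
\]
where $V$ runs over subspaces and $N_V\le2^{q\dim V}$ is the number of
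$q$-tuples spanning $V$. Fix $X_0=X_{t+1}$. The expected diagonal entry of
$B(\Gamma B)^t$ at $X_0$ is then $\sum_VN_VS_V$, where
\[
S_V=\sum_{X_1,\ldots,X_t:\ R\supset V}\ \prod_{i=0}^tB(X_i,X_{i+1}).
\]
We claim that
\begin{equation}
|S_V|\le2^{-2\ell\theta p}\,2^{-q\dim V}.
\label{eq:SV}
\end{equation}

To prove this, we sum over the $X_i$ in order, while recording the partial
values of all relations. Set $v_0=v_{t+1}=0$. Let $V_{\le i}$ and
$V_{\ge i}$ be the subspaces of $V$ supported on the indices $\le i$ and
$\ge i$, and put
\[
r_i^-=\dim V_{\le i}-\dim V_{\le i-1},\qquad
r_i^+=\dim V_{\ge i}-\dim V_{\ge i+1}.
\]
For $X\in\M$ and a linear map $\sigma:V\to\F^p$ vanishing on $V_{\le i}$,
let $G_i(X,\sigma)$ be the sum of $\prod_{j<i}B(X_j,X_{j+1})$ over all
sequences from $X_0$ to $X_i=X$ with $\sum_{j\le i}v_jX_j=\sigma(v)$ for
all $v\in V$. For other linear maps $\sigma$, put $G_i(X,\sigma)=0$. Then
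$G_0$ is the indicator of $(X_0,0)$, and $S_V=G_{t+1}(X_0,0)$. Writing
$\sigma_Y(v)=\sigma(v)+v_{i+1}Y$, we have
\[
G_{i+1}(Y,\sigma_Y)=\one(\sigma_Y=0\mbox{ on }V_{\le i+1})
\sum_XG_i(X,\sigma)B(X,Y).
\]
Fix $\sigma$. If $G_i(X,\sigma)\ne0$, then $v_iX=\sigma(v)$ for all
$v\in V_{\ge i}$, which confines $X$ to a slab of order $r_i^+$. The
indicator confines $Y$ to a slab of order $r_{i+1}^-$. Since
$(Y,\sigma)\mapsto(Y,\sigma_Y)$ is a bijection, (\ref{eq:block}) gives
\[
\|G_{i+1}\|_2\le2^{-\theta p}\,2^{-q(r_i^++r_{i+1}^-)/2}\,\|G_i\|_2 .
\]
Both $\sum_{i=0}^tr_i^+$ and $\sum_{i=0}^tr_{i+1}^-$ equal $\dim V$, so
(\ref{eq:SV}) follows.

The number of subspaces $V$ depends only on $m$ and $\ell$. Thus the right
side of (\ref{eq:trace}) has expectation $O(2^{2mp-2\ell\theta p})$. By
Markov's inequality the conclusion fails with probability
$O(2^{2mp-\ell\theta p})$, and $\ell$ is arbitrary.
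\endpf

\subsection{Fibers with bounded total count}
Let $c\in\{0,\ldots,k\}^p$ be such that $c/k$ satisfies (C3). This
condition does not depend on the choice of $\D$. Write $\Omega=\Omega(k,c)$
and $\Omega_\D=\Omega_\D(k,c)$. Let $\pi$ be the uniform distribution on
$\Omega$, under which the columns are independent. By dropping the last row
we regard $\Omega$ as a subset of $\M$, and we extend functions and
matrices by zero. If $c\bmod2\in\D$, then $\Omega_\D=\Omega\cap\D^m$.

Call a pair $e$ {\it active} if $d_e\ge s$. Updating $e$ does not change
$d_e$. A {\it sweep} chooses a uniform ordering $a_0,\ldots,a_m$ of the
rows and updates $\{a_0,a_1\},\ldots,\{a_0,a_m\}$ in turn. It {\it fails}
if one of these pairs is inactive when its turn comes. Let $P$ be the
transition matrix of a sweep on $\Omega_\D$, and let $P^\circ(X,Y)$ be the
probability of going from $X$ to $Y$ without failing.

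Let $F_e$, $K$, $K^\circ$ be the analogues of $E_e$, $P$, $P^\circ$ on
$\Omega$, obtained by omitting the condition $z\in\D$ from (\ref{eq:z}).
Thus $F_e$ exchanges the two entries in each column independently with
probability $1/2$. All these matrices are symmetric, as we see by reversing
$a_1,\ldots,a_m$. The lower bound on the size of (\ref{eq:z}) gives
\begin{equation}
P^\circ(X,Y)\le2^{qm}K^\circ(X,Y)\qquad(X,Y\in\Omega_\D).
\label{eq:dom}
\end{equation}

Put $w=K^\circ1$. For $S\subset\{1,\ldots,p\}$, let $\mathcal H_S$ be the
span of the products $\prod_{j\in S}f_j$, where $f_j$ is a mean-zero
function of column $j$. The space $L^2(\pi)$ is the orthogonal sum of the
$\mathcal H_S$.

\begin{lemma}
\label{lem:free}
\begin{enumerate}
\item Each row of $K^\circ$ is spread, and so is the function
$X\mapsto\pi(X)w(X)$. Moreover, $\pi(1-w)\le me^{-\eps^2p/2}$.
\item The operator $K$ preserves each $\mathcal H_S$. For $S\ne\emptyset$,
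its norm there is at most $\min(47/48,\kappa^{|S|})$, where
$\kappa=\kappa(k)<1$.
\end{enumerate}
\end{lemma}

\paragraph*{Proof.}
1. Fix the starting state and the ordering, and let $z_1,\ldots,z_m$ be the
vectors added in the sweep. The indicator vectors of the pairs
$\{a_0,a_i\}$, with the last coordinate dropped, form a basis of $\F^m$.
Ending in a slab of order $r$ therefore imposes $r$ independent linear
equations on the $z_i$. In echelon form, these determine $r$ of the $z_i$
from earlier ones. Given the past, an active pair produces a prescribed
$z_i$ with probability at most $2^{-s}$. So the rows of $K^\circ$ are
spread, and by symmetry $\pi w$ is their average.

Under $\pi$, the distance $d_e$ is a sum of independent indicators with
mean
\begin{equation}
\bar d=\sum_jc_j(k-c_j)\Big/\binom k2\ \ge\ q+\eps p .
\label{eq:dbar}
\end{equation}
Hoeffding's inequality and the stationarity of $\pi$ give the bound on
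$\pi(1-w)$.

2. For a fixed ordering, the sweep is a tensor product over the columns.
The factor $R$ belonging to one column is a product of orthogonal
projections whose only common fixed vectors are the constants. Its norm on
mean-zero functions is less than $1$, which gives the bound $\kappa^{|S|}$.

For the other bound, take $R$ for a column in $S$ and average over the
ordering. For $f\in\mathcal H_S$ we have
$|\langle f,Kf\rangle|\le\langle f,(\E RR^*\otimes I)f\rangle^{1/2}\|f\|$.
It is enough to show that $\E RR^*$ has norm at most $23/24$ on mean-zero
functions. We use path coupling (\cite{BD}).

The operator $\E RR^*$ applies a random permutation $\tau$, obtained by
running through the transpositions $(a_0\,a_i)$ forwards and backwards and
using each with probability $1/2$. The law of $\tau$ is invariant under
conjugation. For $a\ne b$, let $\gamma$ be the probability that $\tau$
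fixes $a$ and moves $b$. This happens if $a_0\notin\{a,b\}$, $(a_0\,a)$ is
never used and $(a_0\,b)$ is used once. Hence
$\gamma\ge\frac{k-2}{8k}\ge\frac1{24}$.

Let $v$ be a column with $v_a\ne v_b$, and let $v'=(a\,b)v$. Then
$(a\,b)\tau v$ has the law of $\tau v'$. It equals $\tau v$ if $\tau$ fixes
one of $a,b$ and brings an entry of the same value to the other. Each of
the remaining $k-2$ entries agrees with exactly one of $v_a,v_b$, so this
event has probability $\gamma$. In all cases the two columns differ by at
most one transposition. Thus $\E RR^*$ multiplies Lipschitz constants for
the transposition distance by at most $23/24$, and this bounds its
nontrivial eigenvalues.
\endpf

We give $\Omega_\D$ the measure $\nu=2^{qm}\pi$. It is uniform, but its
total mass need not be $1$. Inner products and norms of functions on
$\Omega_\D$ refer to $\nu$. The next lemma says that $\nu$ and $\pi$ nearly
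agree on functions of few columns.

\begin{lemma}
\label{lem:equi}
Let $\T\subset\{w\ge1/2\}$ be a set, independent of $\D$, such that
$\pi(\T^c)$ is exponentially small. There are constants
$\delta,\theta_1>0$ with the following property. Let
$\psi:\Omega\to[-1,1]$ be a given function of at most $\delta p/2$ columns.
Overwhelmingly, if $c\bmod2\in\D$ and $c/k$ satisfies {\rm (C2)}, then
\[
|\nu(\one_\T\psi)-\pi(\psi)|\le2^{-\theta_1p}.
\]
\end{lemma}

\paragraph*{Proof.}
Let $J=\{j\ |\ 0<c_j<k\}$. By (C3), $|J|\ge s$. Put
$g(X)=\pi(X)\one_\T(X)\psi(X)$ and
$\hat g(U)=\sum_Xg(X)(-1)^{\langle U,X\rangle}$ for $U\in\M$. Call $U$
{\it light} if at most $\delta p$ of its columns in $J$ are nonzero. Define
$g_0$ by $\hat g_0(U)=\hat g(U)\one(U\mbox{ is light})$.

The function $g_0$ is supported on the $2^{m|J|}$ matrices that have the
prescribed constant columns outside $J$. There
$|g_0|\le\Lambda2^{-m|J|}$, where
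$\Lambda=\sum_{i\le\delta p}\binom pi2^{mi}$. So $|g_0|/\Lambda$ is spread.
Since $|g|\le2\pi w$, the function $|g|/2$ is spread as well. Choose
$\delta<\eps$ so small that $\Lambda+2\le2^{\eps p/8}$.

A nontrivial character of $\F^m$ is nonconstant on the possible values of a
column $j\in J$. Its mean thus has absolute value at most some
$\kappa_1(k)<1$. If $U$ is not light, it has at least $\delta p/2$ nonzero
columns in $J$ on which $\psi$ does not depend. Therefore
\[
|\hat g(U)|\le\pi(\T^c)+\kappa_1^{\delta p/2}.
\]
It follows that the matrix $B(X,Y)=(g-g_0)(X+Y)$ has exponentially small
norm, and Lemma \ref{lem:restrict} applies to it. The constant vector is an
eigenvector of $2^{qm}B_\D$. Its eigenvalue
$2^{qm}\sum_{X\in\D^m}(g-g_0)(X)$ is therefore exponentially small.

By (C2), no nonzero matrix with rows in $\D^\perp$ is light. Poisson
summation gives
\[
2^{qm}\sum_{X\in\D^m}g_0(X)=\sum_{U\in(\D^\perp)^m}\hat g_0(U)
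=\hat g(0)=\pi(\one_\T\psi),
\]
and this differs from $\pi(\psi)$ by at most $\pi(\T^c)$.
\endpf

For the rest of this subsection, take $\T=\{1-w\le e^{-\eps^2p/4}\}$. By
Lemma \ref{lem:free}, $\pi(\T^c)\le me^{-\eps^2p/4}$.

\begin{lemma}
\label{lem:typical}
Overwhelmingly, if $c\bmod2\in\D$ and $c/k$ satisfies {\rm (C2)}, then
$\T\cap\Omega_\D$ is nonempty, and
\[
\langle f,P^\circ f\rangle\le\left(\frac{95}{96}+o(1)\right)\|f\|^2
\]
for all $f\ge0$ on $\Omega_\D$ that vanish on at least half of
$\T\cap\Omega_\D$.
\end{lemma}

\paragraph*{Proof.}
Let $\Pi$ be the projection of $L^2(\pi)$ onto the sum of the
$\mathcal H_S$ with $|S|\le\eta p$. Choose an orthonormal basis
$\phi_0=1,\phi_1,\ldots,\phi_{N-1}$ of its range, such that each $\phi_i$
lies in one $\mathcal H_S$ and $K\phi_i=\mu_i\phi_i$. Then
$\phi_i^2\le2^{k\eta p}$ and $N\le\sum_{i\le\eta p}\binom pi2^{ki}$. With
$\delta,\theta_1$ from Lemma \ref{lem:equi}, fix $0<\eta\le\delta/4$ so
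small that
\begin{equation}
N2^{k\eta p}\le2^{\min(\theta_1/2,\ \eps^2/16)\,p}.
\label{eq:eta}
\end{equation}

We have $\|K(I-\Pi)\|\le\kappa^{\eta p}$ and
$\|\one_{\T^c}\Pi\|^2\le N2^{k\eta p}\pi(\T^c)$. Both bounds are
exponentially small, and hence so is $\|\one_{\T^c}K\|$. The symmetric
matrix $K-K^\circ$ lies entrywise between $0$ and $K$ and has row sums
$1-w$. Applying the Schur test to its rows in $\T$, we get
\[
\|K-K^\circ\|\le e^{-\eps^2p/8}+\|\one_{\T^c}K\| .
\]
Consequently, the symmetric matrix
\[
B=K^\circ-\one_\T K\Pi\one_\T
\]
has exponentially small norm. Also
$|B(X,Y)|\le K^\circ(X,Y)+2N2^{k\eta p}\pi(Y)w(Y)$. By Lemma
\ref{lem:free} and (\ref{eq:eta}), Lemma \ref{lem:restrict} applies to $B$.
Put $b_i=\nu(f\one_\T\phi_i)$. Since $f\ge0$, inequality (\ref{eq:dom})
yields
\[
\langle f,P^\circ f\rangle\le\sum_i\mu_ib_i^2+o(1)\|f\|^2
\le\frac{47}{48}\sum_ib_i^2+\frac1{48}b_0^2+o(1)\|f\|^2 .
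\]

Apply Lemma \ref{lem:equi} to all the functions
$2^{-k\eta p}\phi_i\phi_{i'}$. By (\ref{eq:eta}), the Gram matrix of the
$\one_\T\phi_i$ in $L^2(\nu)$ is within $o(1)$ of $I$ in operator norm.
Thus $\nu(\T)=1+o(1)$ and $\sum_ib_i^2\le(1+o(1))\|f\|^2$. Finally,
$b_0^2\le(1/2+o(1))\|f\|^2$ by the Cauchy--Schwarz inequality and the
assumption on the support of $f$.
\endpf

It remains to control the states from which a sweep is likely to fail.
This is where (C1) is needed. We use a Lyapunov function in the manner of
\cite{BBCG}. We also use the theorem of Caputo, Liggett and Richthammer
(\cite{CLR}). For a graph on $k$ vertices, let $\tau_e$ be the
transposition of the ends of an edge $e$. The theorem says that the second
smallest eigenvalue of $\sum_e(I-\tau_e)$ on the regular representation of
the symmetric group equals that of the graph Laplacian.

\begin{lemma}
\label{lem:drift}
Let $\omega=1-P^\circ1$ be the failure probability. For almost all designs,
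and for all designs if $q=o(p)$, the inequality
\[
\nu(f^2\omega)\le\frac8{\eps k}\langle f,Lf\rangle+o(1)\|f\|^2
\]
holds for all $c$ with $c/k$ $\eps$-central and all functions $f$ on
$\Omega_\D$.
\end{lemma}

\paragraph*{Proof.}
We first show that, in every state, the graph of active pairs has Laplacian
gap at least $\eps k/2$. Let $v\in\mathbb{R}^k$ with $\sum_av_a=0$.
Regarding the rows as real vectors, we have
$\sum_{a,b}d_{ab}v_av_b=-2\|\sum_av_ax_a\|_2^2\le0$. By (C1),
$\sum_bd_{ab}=k\|x_a-c/k\|_1\ge k(q+\eps p)$. Hence
\[
\sum_{a<b}d_{ab}(v_a-v_b)^2\ge k(q+\eps p)\|v\|_2^2 .
\]
Now $d_e\le s+p\one(e\mbox{ is active})$ and
$\sum_{a<b}(v_a-v_b)^2=k\|v\|_2^2$, which proves the assertion.

Next we show that the vector $z$ chosen at an active pair satisfies
\begin{equation}
\sum_{j,j'\in J}\big|\E(-1)^{z_j+z_{j'}}\big|=o(p^2),\qquad J=x_a+x_b .
\label{eq:pairwise}
\end{equation}
A term is nonzero only if the coordinates $j,j'$ agree on all of the space
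(\ref{eq:z}), whose dimension is at least $|J|-q$. Suppose that $t+1$
coordinates agree. Setting them to zero lowers the dimension by at most
one. So the other $|J|-t-1$ columns of $H$ in $J$ have rank at most $q-t$.
This is impossible for $t=q+1$, which settles the case $q=o(p)$. For
$t=\lceil2\sqrt p\,\rceil$, it gives a $q\times q$ submatrix of $H$ with
corank at least $t$. As $\F^q$ has at most $4\cdot2^{t(q-t)}$ subspaces of
dimension $t$, such a submatrix exists with probability at most
$2^p\cdot4\cdot2^{-t^2}=o(1)$. This proves (\ref{eq:pairwise}),
simultaneously for all active pairs.

Define the vector $\xi=((d_e-\bar d)/p)_e$, indexed by pairs, with $\bar d$
as in (\ref{eq:dbar}). Its coordinates sum to zero. Put $\Phi=\|\xi\|_2^2$.
Let $\Delta_j/p$ be the change in $\xi$ caused by exchanging the entries of
the rows of $e$ in column $j$. An update of $e$ replaces $\xi$ by
\[
\frac{\xi+\tau_e\xi}2+\frac1p\sum_{j\in J}\Big(z_j-\frac12\Big)\Delta_j .
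\]
If $e$ is active, the last term has mean square $o(1)$ by
(\ref{eq:pairwise}). Then
\begin{equation}
E_e\Phi=\Phi-\tfrac12\,\xi\cdot(I-\tau_e)\xi+o(1).
\label{eq:step}
\end{equation}
Let $L^\circ=\sum_e\one(d_e\ge s)(I-E_e)$. This operator is symmetric, and
$L-L^\circ$ is positive semidefinite. Summing (\ref{eq:step}) over the
active pairs and applying \cite{CLR}, we obtain
\[
L^\circ\Phi\ge\frac{\eps k}4\Phi-\zeta^2
\]
for some positive $\zeta=o(1)$. Put $\Psi=\Phi+\zeta$. The elementary
inequality $(a^2/u-b^2/v)(u-v)\le(a-b)^2$, valid for $u,v>0$, gives
\[
\langle f,Lf\rangle\ge\langle f,L^\circ f\rangle
\ge\langle f^2/\Psi,L^\circ\Psi\rangle
\ge\frac{\eps k}8\,\nu\big(f^2\one(\Phi>\zeta)\big)-\zeta\|f\|^2 .
\]

Finally, start a sweep at a state with $\Phi\le\zeta$, and stop it if it
meets an inactive pair. By (\ref{eq:step}), the final value of $\Phi$ has
mean $o(1)$. A state with an inactive pair has $\Phi\ge\eps^2/4$ by
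(\ref{eq:dbar}). So $\omega=o(1)$ on $\{\Phi\le\zeta\}$, and the lemma
follows.
\endpf

\paragraph*{Proof of Proposition \ref{prop}.}
There are at most $(k+1)^p$ vectors $c$, so we may use Lemmas
\ref{lem:typical} and \ref{lem:drift} for all of them. In particular,
$\Omega_\D$ is nonempty.

We need a known inequality for products of projections (compare
\cite{Gao}). Let $Q_1,\ldots,Q_m$ be orthogonal projections, and put
$f_0=f$ and $f_i=Q_if_{i-1}$. Write $u=\langle f,f-f_m\rangle$ and
$\Sigma=\sum_i\|(I-Q_i)f\|^2$. Then
\[
u=\sum_i\langle(I-Q_i)f,(I-Q_i)f_{i-1}\rangle
\le\sqrt{\Sigma\,(\|f\|^2-\|f_m\|^2)}\le\sqrt{2\Sigma u},
\]
so $u\le2\Sigma$. Averaging over the orderings in a sweep gives
\[
\langle f,(I-P)f\rangle\le\frac4k\langle f,Lf\rangle .
\]
Also $\langle f,(P-P^\circ)f\rangle\le\nu(f^2\omega)$, because $P-P^\circ$
is symmetric and nonnegative with row sums $\omega$. For $f$ as in Lemma
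\ref{lem:typical}, the two lemmas now yield
\[
\left(\frac1{96}-o(1)\right)\|f\|^2
\le\frac{12}{\eps k}\langle f,Lf\rangle .
\]
Thus $\langle f,Lf\rangle\ge10^{-5}\eps k\|f\|^2$ for these $f$.

For an arbitrary $f$, subtract a median of its values on
$\T\cap\Omega_\D$. The bound applies to the positive and negative parts
$f_\pm$ of the result. Since
$\langle f,Lf\rangle\ge\langle f_+,Lf_+\rangle+\langle f_-,Lf_-\rangle$,
and $\|f_+\|^2+\|f_-\|^2$ is at least the squared distance from $f$ to the
constants, the proposition follows.
\endpf

\subsection{Fibers with arbitrary total count}
For a set $T$ of rows, let $c_T$ be the vector of its column sums. The next
lemma is the argument of \cite{Caputo}, with an average over subsystems in
place of a minimum. We need the average because some subsystems may be
disconnected. We write $\succeq$ for the semidefinite order.

\begin{lemma}
\label{lem:local}
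Let $3\le k\le n$ and $g\ge1$. Suppose that, for every state of
$\Omega_\D(n,c)$ and every pair $e$, the average of $\lambda(k,c_T)$ over
the $k$-sets $T\supset e$ is at least $g$. Then every nonzero eigenvalue of
$L$ is at least $1+(g-1)(n-2)/(k-2)$.
\end{lemma}

\paragraph*{Proof.}
Put $h_e=I-E_e$ and $L_T=\sum_{e\subset T}h_e$. Fixing the rows outside $T$
shows that $L_T^2\succeq\lambda(k,c_T)L_T$. Multiplication by
$\lambda(k,c_T)$ commutes with $h_e$ for $e\subset T$. Therefore
$\sum_TL_T^2\succeq g\binom{n-2}{k-2}L$.

Write $L^2=L+Q+Q'$, where $Q$ and $Q'$ are the sums of $h_eh_{e'}$ over
$|e\cap e'|=1$ and $e\cap e'=\emptyset$, respectively. The projections of
disjoint pairs commute, so $Q'\succeq0$. Hence
\begin{align*}
\sum_TL_T^2&=\binom{n-2}{k-2}L+\binom{n-3}{k-3}Q+\binom{n-4}{k-4}Q'\\
&\preceq\binom{n-2}{k-2}L+\binom{n-3}{k-3}(L^2-L),
\end{align*}
where the $Q'$ term is absent for $k=3$. Combining the two bounds proves
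the lemma.
\endpf

\paragraph*{Proof of Theorem \ref{thm:main}.}
Fix an even $k\ge10^6/\eps^2$. Take a design that satisfies Proposition
\ref{prop}, with $\eps/2$ in place of $\eps$, for all totals from $3$ to
$2k$. Since $\lambda(2,c)\ge1$, we may assume that $n>2k$.

Let $\alpha=c/n$ and $\dev(T)=\|c_T-|T|\alpha\|_1$. Any vector of $[0,1]^p$
within $\ell_1$-distance $\eps p/4$ of $\alpha$ is $(\eps/2)$-central. So
Proposition \ref{prop} applies to the margins of $T$ whenever
\begin{equation}
k\le|T|\le2k,\qquad\dev(T)\le10|T|p/\sqrt k .
\label{eq:close}
\end{equation}
Let $T$ be a uniform $k$-subset of a set $A$ of rows, possibly required to
contain two given rows. In each column, the sum over $T$ has standard
deviation at most $\sqrt k/2$, and the two given rows shift its mean by at
most $2$. Thus
\begin{equation}
\E\,\dev(T)\le\dev(A)+\sqrt k\,p .
\label{eq:sample}
\end{equation}
Taking $A$ to be all the rows, we see that at least half of the $k$-sets
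containing a given pair satisfy (\ref{eq:close}). Lemma \ref{lem:local}
applies with $g=10^{-5}\eps k/4\ge2$. Every nonzero eigenvalue of $L$ is
therefore at least $gn/(2k)\ge10^{-6}\eps n$.

It remains to prove connectivity. We use the following {\it exchange}. Let
$T,T'$ be disjoint $k$-sets of rows, and prescribe new margins for them in
$\{0,\ldots,k\}^p$ with the same sum as before. Suppose that both new
margins satisfy (\ref{eq:close}) and that those of $T$ are even. Then both
reduce modulo $2$ to runs, so they are attained by Proposition \ref{prop}.
The union $T\cup T'$ satisfies (\ref{eq:close}), so its state space is
connected. Hence the chain can produce the new margins without changing any
other row.

For each multiple $t$ of $k$ with $0\le t\le n-k$, obtain $c^{(t)}_j$ by
rounding $t\alpha_j$ to an even integer, downwards if $\alpha_j\le1/2$ and
upwards otherwise. Then
\[
c^{(t+k)}-c^{(t)}\in\{0,\ldots,k\}^p,\qquad
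c-c^{(t)}\in\{0,\ldots,n-t\}^p ,
\]
whenever the left sides are defined. In each coordinate, these vectors are
within $2$ of $k\alpha$ and $(n-t)\alpha$, respectively. We claim that any
state can be brought to a {\it standard form}, in which the first $t$ rows
have margins $c^{(t)}$ for every such $t$.

Suppose that this has been achieved up to $t\le n-2k$. Let $A$ be the set
of remaining rows, so that $\dev(A)\le2p$, and put $b=c^{(t+k)}-c^{(t)}$.
By (\ref{eq:sample}), there are disjoint $k$-sets $T,T'\subset A$ with
$\dev(T)+\dev(T')\le(4+2\sqrt k)p$. An odd entry of $c_T$ lies strictly
between $0$ and $k$. We can therefore make all entries of $c_T$ even by one
exchange, which transfers at most one unit in each column.

Now suppose that $(c_T)_j<b_j$. Since $c-c^{(t+k)}\ge0$, two rows of
$A\setminus T$ have a $1$ in column $j$. Use (\ref{eq:sample}) to choose a
new $k$-set $T'\subset A\setminus T$ containing them, and transfer two
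units of column $j$ from $T'$ to $T$ by an exchange. If $(c_T)_j>b_j$,
argue in the same way with zeros. The entries of $c_T$ move monotonically
towards $b$, so throughout the process
\[
\dev(T)\le(7+2\sqrt k)p,\qquad\dev(T')\le(9+3\sqrt k)p+2 .
\]
Thus (\ref{eq:close}) holds for every exchange, and we reach $c_T=b$.
Updates can permute the rows, so $T$ can be placed next. This proves the
claim.

Two states in standard form have the same margins on each consecutive block
of $k$ rows and on a final block of between $k$ and $2k$ rows. Each block
satisfies (\ref{eq:close}), so the states can be joined one block at a
time.
\endpf

\subsection{Sharpness of the threshold}
Below the threshold, an event at the run $0$ is typically too close to the
other events to take part in a move.

\paragraph*{Proof of Theorem \ref{thm:sharp}.}
1. Put $k=n-1$. For large $n$, there is an even $t$ with $2\le t\le k-2$
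such that both $\alpha=t/n$ and $\alpha=t/k$ satisfy
\[
\max(\rho-\eps,\ \rho\ln2)<\alpha<\rho,\qquad2\alpha(1-\alpha)>\rho .
\]
Let $c=(t,\ldots,t)$, and take $\eps_0>0$ small in terms of $\rho,n,t$.
Then $c/k$ and $c/n$ satisfy (C3) with parameter $\eps_0$. For almost all
designs they satisfy (C2) as well, as in Corollary \ref{cor}. We use Lemmas
\ref{lem:free} and \ref{lem:equi} with this parameter. Neither requires
(C1).

Let $\T\subset\Omega(k,c)$ consist of the states in which $w\ge1/2$, all
pairs are active, all rows have weight at most $q-\eps_0p$, and each of the
$\binom kt$ possible columns occurs. This set is invariant under row
permutations. By Lemma \ref{lem:free} and Hoeffding's inequality,
$\pi(\T^c)$ is exponentially small. Lemma \ref{lem:equi} with $\psi=1$,
applied to $k$ rows and to $n$ rows, gives
\[
|\T\cap\Omega_\D(k,c)|\sim Z:=2^{-q(k-1)}\binom kt^p,\qquad
|\Omega_\D(n,c)|\ge\frac12\,2^{-qk}\binom nt^p .
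\]
Let $S$ be the set of states obtained by inserting a zero row, in any
position, into a member of $\T\cap\Omega_\D(k,c)$. Then $|S|\sim nZ$, and
$|S|/|\Omega_\D(n,c)|=O(2^q(1-t/n)^p)=o(1)$.

We bound the expectation over $H$ of the flow
$\sum_e\sum_{X\in S}E_e(X,S^c)$. Let $X\in\T$. Since every possible column
occurs, the only linear relation among its rows is that their sum is zero.
So $X\in\Omega_\D(k,c)$ with probability $2^{-q(k-1)}$. Given this event,
each vector outside the row space of $X$ lies in $\D$ with probability
$2^{-q}$.

An update of the zero row and $x_a$ can leave $S$ only if $\D$ contains
some $z\subset x_a$ other than $0$ and $x_a$. No such $z$ lies in the row
space. Indeed, write $z=\sum_{b\in I}x_b$ with $a\notin I$. Then
$z\subset x_a$ means that $I$ meets evenly every $t$-set avoiding $a$. So
$I$ is empty or consists of all $b\ne a$. The conditional probability that
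a suitable $z$ exists is therefore at most $2^{-\eps_0p}$.

For a pair $e$ of nonzero rows, the probability of adding $z$ is at most
$2^{q-d_e}\one(z\in\D)$. The vectors $z$ in the row space contribute at
most $2^{k-\eps_0p/2}$. The conditional expectation of the remaining
probability of leaving $\T$ is at most $F_e(X,\T^c)$, and
$\sum_XF_e(X,\T^c)\le|\T^c|$.

Altogether, the expected flow is $Z$ times an exponentially small quantity.
By Markov's inequality, the flow itself has a bound of this form for almost
all designs. The Rayleigh quotient of $\one_S$, after centering, gives the
assertion. Note that $\one_S$ depends only on the count vector.

2. Consider two events at different runs, and condition on the sum $d$ of
these runs. The vector $d$ is uniform among nonzero vectors, and $\D$ is
uniform among the designs containing it. Thus the pair admits a degree-$2$
move with conditional probability at most $2^{|d|-q}$. Except with
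exponentially small probability, $|d|\le(1/2+\rho)p/2$. A union bound over
the pairs shows that, for small $\theta$, no move is available with
probability tending to $1$.

There are at most $(n+1)^p$ values of $c$. With probability at least
$1-2^{-p}$, the observed value therefore has
$|\Omega_\D(n,c)|\ge2^{(p-q)n}(2n+2)^{-p}$. The conditional probability of
the observed count vector is then at most $n^n(2n+2)^p2^{-(p-q)n}$. This is
$o(1)$ if $\theta<(1-\rho)/2$ and $n_0$ is large.
\endpf

\subsection{Half fractions}
As in \cite{Caputo} and \cite{FQW}, we reduce to three rows. Here the
three-row problem is settled by eigenvalue interlacing.

\paragraph*{Proof of Theorem \ref{thm:half}.}
The lower bound is clear for $n=2$. Every fiber is connected by degree-$2$
moves, by Theorem 1 of \cite{Aoki}. In view of Lemma \ref{lem:local} with
$k=3$ and $g=1$, it suffices to show that $\lambda(3,c)\ge1$.

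Index a matrix $A$ by the possible rows of $\Omega(3,c)$, with
$A(x,x')=\one(c-x-x'\in\{0,1\}^p)$. Let $\Delta_0$ be the diagonal matrix
of its row sums. Then $\Delta_0^{-1}A$ is a tensor power of
$\left(\begin{smallmatrix}1/2&1/2\\1&0\end{smallmatrix}\right)$, so its
eigenvalues other than the top one are positive powers of $-1/2$. Hence
$A-\Delta_0/4$ has at most one positive eigenvalue.

Let $A_1$ be the principal submatrix on the rows occurring in
$\Omega_\D(3,c)$, and let $\Delta_1$ be the diagonal matrix of its row
sums. As $q=1$, each of these sums is at least half of the corresponding
sum for $A$. So $A_1-\Delta_1/2$ has at most one positive eigenvalue. Thus
$G=\Delta_1^{-1}A_1$, which is the conditional expectation of a function of
one row given another, has all its eigenvalues on mean-zero functions in
$[-1,1/2]$.

For mean-zero functions $g_i$ of one row, put
$U(g_1,g_2,g_3)=\sum_ig_i(x_i)$. On mean-zero functions we have
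$\sum_eE_e=UU^*$. The operator $U^*U$ has diagonal blocks $I$ and
off-diagonal blocks $G$. Its eigenvalues are $1+2\mu$ and $1-\mu$ with
$\mu\in[-1,1/2]$, and these are at most $2$. Therefore
$\lambda(3,c)\ge3-2=1$.

For equality, take $c=(1,1,1,1,0,\ldots,0)$. Let $f$ be $1$ if the nonzero
rows have supports $\{1,2\},\{3,4\}$, let it be $-1$ if they have supports
$\{1,3\},\{2,4\}$, and let it be $0$ otherwise. Then $E_ef=0$ when the rows
of $e$ contain all four ones, and $E_ef=f$ otherwise. Hence $Lf=f$.
\endpf

\subsection{Example}
Let the columns of $H$ list each nonzero vector of $\F^q$ exactly $r$
times, so that $p=r(2^q-1)$. Every defining word has length
$r2^{q-1}>p/2$. For $q=1$ this is the design of \cite{Aoki}. For $q=2,3$ we
obtain $1/4$- and $1/8$-fractions of maximum resolution, and for $r=1$ the
runs form a Hamming code.

For $q\ge3$, degree-$2$ moves are not a Markov basis. Choose six factors
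whose columns are distinct and lie in a three-dimensional subspace, and
consider data with $c_j=0$ for all other factors. The available runs form
a $2^{6-3}$ design whose nonzero runs have weights $3$ and $4$. No two of
these have disjoint supports, so there is no degree-$2$ move. Yet there are
eight runs and only seven parameters, so some fiber has more than one
element.

On the other hand, $q\le\log_2(p+1)$, so Theorem \ref{thm:main} applies to
all these designs. Given $\eps>0$, once $p$ is large, degree-$2$ moves
connect every fiber with $\eps\le c_j/n\le1-\eps$ for all $j$, and the
chain mixes in $O(n^2p/\eps)$ steps.

\section{Discussion}
\label{sec:disc}
We have shown that, for almost all regular two-level designs, the degree of
a Markov basis is no obstacle to an exact test when the margins are
central. Degree-$2$ moves then give a connected chain whose spectral gap
has the best possible order. Each move is generated by linear algebra, and
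the running time is polynomial in the total count and the number of
factors, although the run size is exponential in the latter.

Theorems \ref{thm:main} and \ref{thm:sharp} are asymptotic in $p$, and we
have not optimized the constants. Only Theorem \ref{thm:half} gives a
numerical guarantee for small experiments. The sharpness in Theorem
\ref{thm:sharp} concerns the worst fiber with given bounds on the margins;
we do not claim that every fiber below the threshold is slow.

Several questions remain. When $q$ is a fixed proportion of $p$, we do not
know explicit designs that attain the threshold. When $q>p/2$, it is
natural to ask for the corresponding thresholds for moves of higher degree.
Finally, an interaction effect acts as an additional factor in a short
defining word (\cite{AHO}). Condition (C2) then fails, so models with
low-order interactions will need a further idea.

\end{document}
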